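\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Sharp rates for perturbed split equilibrium problems]{Sharp rates of well-posedness for perturbations of overdetermined monotone split equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study solvable monotone split equilibrium problems on bounded closed convex subsets of Hilbert spaces, under the usual convexity and continuity assumptions. Suppose that the problem is overdetermined, in the sense that arbitrarily small translations of the coupling equation can destroy its solvability. We prove that it acquires a square-root error bound after suitable, arbitrarily small, linear tilts of the bifunctions, a translation, and a change of rank at most one in the coupling operator. The $\epsilon$-solution sets then have diameter $O(\epsilon^{1/4})$, and the standard resolvent iteration converges in norm at the rate $O(n^{-1/2})$. For separable spaces, the first being infinite-dimensional, none of these three rates can be improved by a factor tending to zero. Given such a factor, we use the Odell--Schlumprecht distortion theorem to construct one pair of bifunctions which excludes the improvement for all coupling operators and all small tilts at once. Without overdetermination, we show that well-posedness is still generic among the solvable perturbations.
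\end{abstract}

\maketitle

\section{Introduction}\label{Sec:1}

A variational problem is well-posed in the sense of Tykhonov \cite{Ty} if it has exactly one solution and all approximating sequences converge to it. Furi and Vignoli \cite{FV} expressed this property through the size of the sets of approximate solutions, and their approach has since been carried over to variational inequalities and to equilibrium problems (see \cite{BKP}). For applications one also needs to know how fast these sets shrink, since error bounds give stopping rules and rates of convergence for algorithms \cite{BLT}.

Let $C$ and $Q$ be nonempty closed convex subsets of nonzero real Hilbert spaces $H_1$ and $H_2$. Let $f:C\times C\to\mathbb R$ and $g:Q\times Q\to\mathbb R$ be bifunctions, and let $A:H_1\to H_2$ be a bounded linear operator. The split equilibrium problem (SEP) asks for $(x,y)\in C\times Q$ such that
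\begin{equation}\label{SEP}
f(x,p)\ge0\quad\forall p\in C,\qquad g(y,q)\ge 0\quad\forall q\in Q,\qquad y=Ax.
\end{equation}
It contains the split feasibility problem and the split variational inequality of Censor, Gibali and Reich \cite{CGR}.

Dey, Vetrivel and Xu \cite{DVX} defined well-posedness for the SEP. They proved that for monotone bifunctions in finite dimensions it is equivalent to unique solvability, and asked about infinite dimensions; a parallel question is raised in \cite{DGR}. A familiar convex quadratic shows that the equivalence does not survive (Example \ref{Ex:1}). Moreover, the usual algorithms need not converge in norm, by Hundal's example \cite{Hu}. It is therefore natural to ask how much well-posedness can be recovered by a small change of the linear data of the problem.

For a single problem there are classical results of this kind. Kenderov's theorem on monotone operators (see \cite{Ph}) gives well-posedness for generic linear tilts. For convex minimization, the results of Fabian \cite{Fa} and of Borwein and Preiss \cite{BP} give a linear error bound for a dense set of tilts. Mignot's theorem \cite{Mi} does the same for monotone problems in finite dimensions. The split problem differs in two respects. First, a small tilt usually destroys its solvability. Second, the operator $A$ is itself a datum which may be perturbed, as in the finite-dimensional stability analysis of Huong, Xu and Yen \cite{HXY}.

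In this paper we consider monotone bifunctions on bounded sets. We call a solvable SEP overdetermined if it becomes unsolvable when $y=Ax$ is replaced by $y=Ax+c$ for certain arbitrarily small $c$. This is the case, for instance, if each of the two equilibrium problems in \eqref{SEP} has only one solution. We show in Theorem \ref{Thm:main} that every overdetermined SEP is a limit of solvable SEPs in which the distance to the solution is locally bounded by a multiple of the square root of the residual. The gain is due to the coupling: there are examples in which neither small tilts nor translations give such a bound when $A=0$, while a coupling of rank one does (Remark \ref{Rem:needed}).

Our second main result, Theorem \ref{Thm:sharp}, says that in infinite dimensions nothing better than the square root can be guaranteed, even if $A$ may be replaced by an arbitrary bounded operator. The difficulty is that the operators form a nonseparable space. An operator chosen after $f$ and $g$ can send $H_1$ into whichever infinite-dimensional subspace of $H_2$ is most favorable, so a counterexample has to degenerate at every point along every such subspace. We obtain it from the solution of the distortion problem by Odell and Schlumprecht \cite{OS}.

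The plan of the paper is the following. Section \ref{Sec:2} contains notation and known results. In Section \ref{Sec:3} we prove the error bound, its consequences, and generic well-posedness. In Section \ref{Sec:4} we prove that the rates are optimal. Section \ref{Sec:5} concludes with a question.

\section{Preliminaries}\label{Sec:2}

Throughout the paper $C$ and $Q$ are \emph{bounded}, and $H=H_1\times H_2$ carries the Hilbert product norm. We assume that $f$ satisfies the following conditions on $C$, and that $g$ satisfies them on $Q$:
\begin{itemize}
\item[(A1)] $f(x,x)=0$ and $f(x,p)+f(p,x)\le0$ for all $x,p$;
\item[(A2)] $f(x,\cdot)$ is convex and lower semi-continuous for every $x$;
\item[(A3)] $\limsup_{t\to0^+}f(x+t(s-x),p)\le f(x,p)$ for all $x,s,p$.
\end{itemize}
For $a\in H_1$ the \emph{tilt} $f_a(x,p)=f(x,p)-\ip{a}{p-x}$ satisfies the same conditions. Put
\[
M_f(x)=\{a\in H_1: f_a(x,p)\ge0\ \ \forall p\in C\}\quad(x\in C),
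\]
and $M_f(x)=\emptyset$ for $x\notin C$. This operator is monotone by (A1). Its resolvent $J_f=(I+M_f)^{-1}$ is everywhere defined and firmly nonexpansive \cite{BO,CH}, so $M_f$ is maximal monotone. Note that $M_{f_a}=M_f-a$. We write $M=M_f\times M_g$, and we let $S_f=M_f^{-1}(0)$ and $S_g=M_g^{-1}(0)$ be the solution sets of the two component problems.

We use the following standard facts \cite{BC}. The graph of a maximal monotone operator is sequentially weak--strong closed. Such an operator is onto if its domain is bounded. The sum of two such operators is maximal monotone if $0$ is interior to the difference of their domains. A continuous strongly monotone self-map of a Hilbert space is bijective.

A \emph{datum} is an element $d=(a,b,c,B)$ of the Banach space $H_1\times H_2\times H_2\times\mathcal L(H_1,H_2)$. We denote by $\mathrm{SEP}(d)$ the problem \eqref{SEP} with the bifunctions $f_a,g_b$ and the coupling $y=Bx+c$. After a translation of $Q$ and $g$, it is again of the form \eqref{SEP}. For $\epsilon\ge0$, let $S_d(\epsilon)$ be the set of all $(x,y)\in C\times Q$ such that
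\[
\|y-Bx-c\|\le\epsilon,\qquad \inf_{p\in C}f_a(x,p)\ge-\epsilon,\qquad \inf_{q\in Q}g_b(y,q)\ge-\epsilon .
\]
The \emph{residual} of $z=(x,y)\in H$ is
\[
R_d(z)=\|x-J_{f_a}x\|+\|y-J_{g_b}y\|+\|y-Bx-c\|.
\]
It vanishes exactly at the solutions of $\mathrm{SEP}(d)$.

\begin{definition}
The problem $\mathrm{SEP}(d)$ is \emph{well-posed} if it is solvable and $\diam S_d(\epsilon)\to0$ as $\epsilon\to0$.
\end{definition}

By \cite[Theorem 3.3]{DVX}, this agrees with the definition by approximating sequences.

\begin{definition}
A solvable SEP \eqref{SEP} is \emph{overdetermined} if $0$ is not an interior point of $S_g-A(S_f)$.
\end{definition}

Given $x_0\in H_1$ and $\gamma>0$ with $\gamma\|B\|^2<2$, the iteration of Byrne, Censor, Gibali and Reich \cite{BCGR} for $\mathrm{SEP}(d)$ is
\begin{equation}\label{iter}
r_n=(I-J_{g_b})(Bx_n+c),\qquad s_n=x_n-\gamma B^*r_n,\qquad x_{n+1}=J_{f_a}s_n.
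\end{equation}
The next lemma records the usual estimates, with an error term.

\begin{lemma}\label{Lem:basic}
Let $z=(x,y)\in S_d(\epsilon)$.
\begin{itemize}
\item[(i)] If $a'\in M_f(p)$, then $\ip{a'-a}{x-p}\le\epsilon$. The same holds for $g$, $b$ and $y$.
\item[(ii)] $\|x-J_{f_a}x\|\le\sqrt\epsilon$ and $\|y-J_{g_b}y\|\le\sqrt\epsilon$.
\item[(iii)] If $y=Bx+c$, then the iterates \eqref{iter} satisfy
\begin{align*}
\|x_{n+1}-x\|^2\le{}&\|x_n-x\|^2-\gamma(2-\gamma\|B\|^2)\|r_n\|^2\\
&-\|s_n-x_{n+1}\|^2+2(1+\gamma)\epsilon .
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
We have $\ip{a'-a}{x-p}\le f_a(p,x)\le-f_a(x,p)\le\epsilon$, which is (i). In particular,
\begin{equation}\label{res}
\ip{s-J_{f_a}s}{x-J_{f_a}s}\le\epsilon\quad\forall s\in H_1,
\end{equation}
and similarly for $g_b$. Taking $s=x$ gives (ii).

If $y=Bx+c$, the version of \eqref{res} for $g_b$ gives $\ip{r_n}{B(x_n-x)}\ge\|r_n\|^2-\epsilon$. Hence
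\[
\|s_n-x\|^2\le\|x_n-x\|^2-\gamma(2-\gamma\|B\|^2)\|r_n\|^2+2\gamma\epsilon.
\]
Also \eqref{res} with $s=s_n$ gives $\|x_{n+1}-x\|^2\le\|s_n-x\|^2-\|s_n-x_{n+1}\|^2+2\epsilon$. Adding these two inequalities proves (iii).
\end{proof}

We shall need four known theorems.

\begin{theorem}[Stegall \cite{St}]\label{Thm:St}
Let $\Psi$ be a continuous function, bounded below, on a nonempty bounded closed subset of a Hilbert space. Then there are vectors $\xi$ of arbitrarily small norm such that $\Psi+\ip{\xi}{\cdot}$ attains its minimum on that set.
\end{theorem}

\begin{theorem}[Kenderov; see {\cite[Chapter 2]{Ph}}]\label{Thm:Ke}
An everywhere defined maximal monotone operator on a Hilbert space is single-valued and norm-to-norm upper semi-continuous at every point of a dense set.
\end{theorem}

\begin{theorem}[Kirszbraun; see {\cite[Chapter 1]{BL}}]\label{Thm:Ki}
A nonexpansive map from a subset of one Hilbert space into another has a nonexpansive extension to the whole space.
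\end{theorem}

\begin{theorem}[Odell and Schlumprecht \cite{OS}]\label{Thm:OS}
For every $\delta>0$ there are symmetric subsets $D_1,D_2,\dots$ of the unit sphere of $\ell_2$ such that each $D_n$ meets every closed infinite-dimensional subspace, and
\[
\sum_l|u_lv_l|\le\delta\qquad\text{whenever }u\in D_n,\ v\in D_m,\ n\ne m.
\]
\end{theorem}

In \cite[Section 3]{OS} (see also \cite[Chapter 13]{BL}) the sets have distance zero from every infinite-dimensional subspace, and the sum is bounded by $\delta_{\min(n,m)}$, where $\delta_n\to0$. To obtain the form above, discard finitely many sets and replace the others by their symmetrized $\delta/4$-neighborhoods in the sphere.

\section{Error Bounds and Generic Well-Posedness}\label{Sec:3}

In this section we first prove the square-root error bound. As in the theory of farthest points \cite{Ed}, subtracting a small square from a function before minimizing it produces a quadratic inequality at the minimizer. This inequality contains an unwanted linear term. Overdetermination provides a nonzero multiplier for the coupling equation, and this allows us to absorb the linear term into the operator.

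\begin{theorem}\label{Thm:main}
Let $C,Q$ be bounded, let $f,g$ satisfy {\rm(A1)--(A3)}, and let the SEP \eqref{SEP} be solvable and overdetermined. For every $\eta>0$ there is a datum $d=(a,b,c,B)$ with
\[
\|a\|,\ \|b\|,\ \|c\|,\ \|B-A\|<\eta,\qquad \operatorname{rank}(B-A)\le1,
\]
such that $\mathrm{SEP}(d)$ is well-posed. Moreover, if $\bar z=(\bar x,\bar y)$ is its solution, there is a constant $K$ such that:
\begin{itemize}
\item[(i)] $\|z-\bar z\|\le K\big(R_d(z)^{1/2}+R_d(z)\big)$ for all $z\in H$;
\item[(ii)] $\diam S_d(\epsilon)\le K\epsilon^{1/4}$ for $0<\epsilon\le1$;
\item[(iii)] for each admissible $\gamma$, the iterates \eqref{iter} satisfy $\|x_n-\bar x\|=O(n^{-1/2})$, uniformly for $x_0$ in bounded sets.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $\eta<1$. Put $L(x,y)=y-Ax$, let $m$ bound the norm on $C\times Q$, and let $z^0$ solve \eqref{SEP}. Thus $0\in Mz^0$ and $Lz^0=0$. By hypothesis there is $c_1\notin L(M^{-1}(0))$ with $0<\|c_1\|<\eta/4$. Set
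\[
\sigma=\tfrac12\inf\{\|\alpha\|+\|Lz-c_1\|:(z,\alpha)\in\gra M\}.
\]
If $\sigma=0$, there are $(z_n,\alpha_n)\in\gra M$ with $\alpha_n\to0$ and $Lz_n\to c_1$. A weak subsequential limit $z$ of $(z_n)$ then satisfies $0\in Mz$ and $Lz=c_1$, which is impossible. Hence $\sigma>0$. Testing with $(z^0,0)$ shows that $\sigma<\eta/8$. Put $\lambda=4\|c_1\|^2/\sigma$.

The set $G=\{(z,\alpha)\in\gra M:\|\alpha\|\le1\}$ is bounded and closed. Let $0<\delta\le\sigma$. By Theorem \ref{Thm:St} there are $\xi\in H_1$, $\zeta\in H_2$ and $\beta\in H$, of norm at most $\delta$, such that
\[
\Psi(z,\alpha)=\|Lz-c_1\|^2+\lambda\|\alpha\|-\delta\|x\|^2+\ip\xi x+\ip\zeta y+\ip\beta\alpha
\]
attains its minimum on $G$ at a point $(\bar z,\bar\alpha)$. The last four terms are $O(\delta)$ uniformly on $G$. Comparison with $(z^0,0)$ therefore gives, for small $\delta$,
\[
\|L\bar z-c_1\|^2+\lambda\|\bar\alpha\|\le4\|c_1\|^2 .
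\]
Together with the definition of $\sigma$, this yields
\[
\|\bar\alpha\|\le\sigma,\qquad \sigma\le\|L\bar z-c_1\|\le2\|c_1\|.
\]
Put $w=2(L\bar z-c_1)+\zeta$ and $e=2\delta\bar x-\xi-A^*\zeta$. Then $\|w\|\ge\sigma$, and we define $d$ by
\[
(a,b)=\bar\alpha,\qquad Bu=Au+\frac{\ip eu}{\|w\|^2}\,w,\qquad c=\bar y-B\bar x .
\]
Clearly $\bar z$ solves $\mathrm{SEP}(d)$. We have
\[
\|B-A\|\le\delta(2m+1+\|A\|)/\sigma,\qquad \|c\|\le3\|c_1\|+m\|B-A\|.
\]
Since $\sigma$ does not depend on $\delta$, we can fix $\delta$ so small that $\|B-A\|<\eta$, $\|c\|<\eta$ and $2\|B-A\|^2\le\delta/2$.

Let $(\bar z+(u,v),\bar\alpha+h)\in G$. Expanding the inequality which expresses the minimality of $(\bar z,\bar\alpha)$, we get
\[
\delta\|u\|^2\le\ip{w}{v-Au}-\ip eu+\|v-Au\|^2+(\lambda+\delta)\|h\|.
\]
The first two terms on the right add up to $\ip w{v-Bu}$. The third is at most $2\|v-Bu\|^2+\frac\delta2\|u\|^2$. Therefore
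\begin{equation}\label{key}
\tfrac\delta2\|u\|^2\le\|w\|\,\|v-Bu\|+2\|v-Bu\|^2+(\lambda+\delta)\|h\|.
\end{equation}

(i) Let $z=(x,y)\in H$ and $R=R_d(z)$. Put
\[
z'=(J_{f_a}x,J_{g_b}y)=\bar z+(u,v),\qquad h=z-z'.
\]
Then $\bar\alpha+h\in Mz'$, $\|h\|\le R$ and $\|v-Bu\|\le(1+\|B\|)R$. If $R\le1/2$, then $(z',\bar\alpha+h)\in G$, and \eqref{key} bounds $\|u\|$ by a constant multiple of $R^{1/2}$. The same follows for $\|v\|\le\|B\|\|u\|+\|v-Bu\|$, and hence for $\|z-\bar z\|$. If $R>1/2$, then $\|z-\bar z\|\le R+2m\le(1+4m)R$.

(ii) By Lemma \ref{Lem:basic}(ii), $R_d\le3\sqrt\epsilon$ on $S_d(\epsilon)$ when $\epsilon\le1$. So (ii) follows from (i), after enlarging $K$. In particular $\mathrm{SEP}(d)$ is well-posed.

(iii) Put $t_n=\|x_n-\bar x\|^2$ and $R_n=R_d(x_n,Bx_n+c)$. Since $I-J_{f_a}$ is nonexpansive,
\[
R_n\le\|s_n-x_{n+1}\|+(1+\gamma\|B\|)\|r_n\|.
\]
Lemma \ref{Lem:basic}(iii) with $\epsilon=0$ now gives $t_{n+1}\le t_n-\kappa R_n^2$ for a constant $\kappa>0$. In particular $R_n^2\le t_0/\kappa$. Thus, for $x_0$ in a bounded set, (i) bounds $t_n$ by a constant multiple of $R_n$. Hence $t_{n+1}\le t_n-\kappa't_n^2$ with $\kappa'>0$. As long as $t_{n+1}>0$, this implies $1/t_{n+1}\ge1/t_n+\kappa'$. Therefore $t_n\le1/(\kappa'n)$.
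\end{proof}

\begin{example}\label{Ex:1}
Let $C=Q$ be the closed unit ball of $\ell_2$, let $A=I$, and let $f(x,p)=g(x,p)=\sum_n(p_n^2-x_n^2)/n$. The only solution of \eqref{SEP} is $(0,0)$. If $e_n$ is the $n$th unit vector, then $(e_n,e_n)$ is a $1/n$-solution, so the problem is not well-posed. Since $S_f=S_g=\{0\}$, it is overdetermined, and Theorem \ref{Thm:main} applies.
\end{example}

The qualitative part of Theorem \ref{Thm:main} does not need overdetermination.

\begin{theorem}\label{Thm:generic}
Let $C,Q$ be bounded and let $f,g$ satisfy {\rm(A1)--(A3)}. The set $\mathcal D$ of data $d$ for which $\mathrm{SEP}(d)$ is solvable is closed, and the data for which it is well-posed form a dense $G_\delta$ subset of $\mathcal D$.
\end{theorem}

\begin{proof}
If $d_n\in\mathcal D$ and $d_n\to d$, then a weak subsequential limit of solutions of $\mathrm{SEP}(d_n)$ solves $\mathrm{SEP}(d)$. So $\mathcal D$ is closed. Since $C$ and $Q$ are bounded, for each $\epsilon>0$ we have $S_{d'}(\epsilon/2)\subset S_d(\epsilon)$ for all $d'$ near $d$. Hence the sets
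\[
\{d\in\mathcal D:\diam S_d(\epsilon)<1/n\text{ for some }\epsilon>0\}
\]
are open in $\mathcal D$. Their intersection is the set of well-posed data.

It remains to approximate a given element of $\mathcal D$. After tilting and translating, we may take it to be $(0,0,0,A)$. By Theorem \ref{Thm:main} we may also assume that $L(M^{-1}(0))$ contains the closed ball of some radius $\tau>0$ about $0$, where $L(x,y)=y-Ax$.

Let $W=\ker L$. The normal cone operator $N_W$ takes the value $W^\perp=L^*(H_2)$ on $W$. The set $\dom M-W$ contains every $z$ with $\|Lz\|\le\tau$. Thus $M+N_W$ is maximal monotone with bounded domain, and $P=(M+N_W)^{-1}$ is everywhere defined. Whenever $z\in P(\beta)$, we have $Lz=0$ and
\[
\beta=\alpha+L^*\mu\quad\text{for some }\alpha\in Mz,\ \mu\in H_2 .
\]
For every $z^0\in M^{-1}(0)$, monotonicity gives $0\le\ip{\alpha}{z-z^0}=\ip\beta{z-z^0}+\ip\mu{Lz^0}$. Consequently
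\begin{equation}\label{mult}
\tau\|\mu\|\le\|\beta\|\diam(C\times Q).
\end{equation}

By Theorem \ref{Thm:Ke} there is $\bar\beta$ of arbitrarily small norm at which $P$ is single-valued and upper semi-continuous. Let $\bar z,\bar\alpha,\bar\mu$ correspond to it as above, and put $d=(\bar\alpha,0,A)$. Then $\bar z$ solves $\mathrm{SEP}(d)$, and $\bar\alpha$ is arbitrarily small by \eqref{mult}.

Let $0<\epsilon\le1$ and $z\in S_d(\epsilon)$, and write $z-\bar z=\|z-\bar z\|e$ with $\|e\|=1$. Let $z',\alpha',\mu'$ correspond to $\bar\beta+\sqrt\epsilon\,e$. Lemma \ref{Lem:basic}(i) gives $\ip{\alpha'-\bar\alpha}{z-z'}\le2\epsilon$, that is,
\[
\sqrt\epsilon\,\ip e{z-z'}\le2\epsilon+\ip{\mu'-\bar\mu}{Lz}\le K\epsilon .
\]
Here $K$ is independent of $z$ and $\epsilon$, by \eqref{mult}. Hence $\|z-\bar z\|\le K\sqrt\epsilon+\|z'-\bar z\|$. By the choice of $\bar\beta$, the right side tends to $0$ with $\epsilon$, uniformly in $z$. So $\mathrm{SEP}(d)$ is well-posed.
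\end{proof}

\section{Distortion and Optimality of the Rates}\label{Sec:4}

In this section $H_1$ and $H_2$ are separable and $H_1$ is infinite-dimensional. The space $H_2\neq\{0\}$ may have finite or infinite dimension. We show that the three rates in Theorem \ref{Thm:main} are best possible, even if no restriction is placed on $B$ and $c$.

\begin{theorem}\label{Thm:sharp}
Let $H_1,H_2$ be as above, and let $\theta:(0,\infty)\to(0,\infty)$ be nondecreasing with $\theta(t)\to0$ as $t\to0$. There are closed balls $C,Q$ and Lipschitz bifunctions $f,g$ satisfying {\rm(A1)--(A3)}, with $S_f=\{0\}$ and $S_g=\{0\}$, which have the following property. For every $d=(a,b,c,B)\in\mathcal D$ with $\|a\|,\|b\|\le1$, the problem $\mathrm{SEP}(d)$ is well-posed, but its solution $\bar z=(\bar x,\bar y)$ satisfies
\begin{gather}
\limsup_{z\to\bar z,\ z\ne\bar z}\frac{\|z-\bar z\|}{\theta(R_d(z))R_d(z)^{1/2}}=\infty,\qquad
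\limsup_{\epsilon\to0}\frac{\diam S_d(\epsilon)}{\theta(\epsilon)\epsilon^{1/4}}=\infty,\label{sharp1}\\
\limsup_{n\to\infty}\ \sup_{\|x_0-\bar x\|\le1}\frac{\|x_n-\bar x\|}{\theta(1/n)\,n^{-1/2}}=\infty.\label{sharp2}
\end{gather}
Here $(x_n)$ is given by \eqref{iter} with any admissible $\gamma$.
\end{theorem}

For these bifunctions the SEP \eqref{SEP} is solvable and overdetermined, whatever $A$ is. In the proof we use the functions
\[
\varphi(t)=t^2-2+2e^{-t^2/2},\qquad \psi(t)=\tfrac12\varphi'(t)=t(1-e^{-t^2/2})\qquad(t\ge0).
\]
The function $\psi$ is increasing and $2$-Lipschitz, so $\varphi$ is increasing and convex. The quotient $\psi(t)/t^3$ decreases from $1/2$, and integration gives $\varphi(t)\ge t\psi(t)/2$. Considering separately $t\ge4\rho$ and $t\le4\rho$, we deduce that
\begin{equation}\label{young}
\rho\psi(t)\le\tfrac12\varphi(t)+32\rho^4\qquad(t,\rho\ge0).
\end{equation}

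We first construct, for a single scale $\rho$, the maps which will send tilts to solutions.

\begin{lemma}\label{Lem:scale}
For $0<\rho\le1/2$ there are maps $F_i:H_i\to H_i$, $i=1,2$, with the following properties.
\begin{itemize}
\item[(a)] $\|F_i(a)-a\|\le1$ for all $a\in H_i$.
\item[(b)] For all $a,a'\in H_i$,
\[
\ip{F_i(a')-F_i(a)}{a'-a}\ge\tfrac12\|a'-a\|^2+\tfrac12\varphi(\|F_i(a')-F_i(a)\|).
\]
\item[(c)] For every $(a_1,a_2)\in H$, every closed infinite-dimensional subspace $W\subset H$ contains a unit vector $(k_1,k_2)$ such that, for $i=1,2$ and all $h\in H_i$,
\[
\ip{F_i(a_i+h)-F_i(a_i)}{h}\ge\rho\ip{k_i}h-40\rho^4 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the directions.} Identify $H$ with $\ell_2$ by joining orthonormal bases of $H_1$ and $H_2$. Take the sets $D_n$ of Theorem \ref{Thm:OS} with $\delta=\rho^8$. Let $(q_{n,1},q_{n,2})_{n\ge1}$ be a dense sequence in $H$, and put
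\[
E_{n,i}=\Big\{\frac{k_i}{\|k_i\|}:(k_1,k_2)\in D_n,\ \|k_i\|\ge\rho,\ k_i\perp q_{1,i},\dots,q_{n,i}\Big\}.
\]
These sets are symmetric and may be empty. In Steps 1--3 we fix $i$ and write $E_n$ and $q_n$ for $E_{n,i}$ and $q_{n,i}$. Because of the absolute values in Theorem \ref{Thm:OS}, its estimate applies to each of the two components. Thus
\begin{equation}\label{orth}
|\ip v{v'}|\le\rho^6\qquad(v\in E_n,\ v'\in E_m,\ n\ne m).
\end{equation}
In particular the sets $E_n$ are pairwise disjoint.

\emph{Step 2: a nonexpansive map.} We use Schoenberg's Gaussian embedding \cite{Sc}, realized as the smooth map
\[
\Phi(x)=e^{-\|x\|^2/2}\Big(\frac{x^{\otimes l}}{\sqrt{l!}}\Big)_{l\ge0}
\]
from $H_i$ into the Hilbert space $X=\bigoplus_{l\ge0}H_i^{\otimes l}$. It satisfies $\ip{\Phi(x)}{\Phi(x')}=e^{-\|x-x'\|^2/2}$. For $v\in E_n$ put $\hat v=\Phi'(q_n)v$. Differentiating the last identity gives, for $v\in E_n$ and $v'\in E_m$,
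\begin{align}
\ip{\hat v}{\Phi(x)}&=\ip v{x-q_n}e^{-\|x-q_n\|^2/2},\label{tang}\\
\ip{\hat v}{\hat v'}&=\big(\ip v{v'}-\ip v{q_m-q_n}\ip{v'}{q_m-q_n}\big)e^{-\|q_m-q_n\|^2/2}.\notag
\end{align}
The product inside the parentheses vanishes, since the vector with the larger index is orthogonal to both $q_n$ and $q_m$. Hence $\|\hat v\|=1$, and $\|\hat v-\hat v'\|=\|v-v'\|$ if $n=m$. If $n\ne m$, then \eqref{orth} gives $\|\hat v-\hat v'\|^2\ge2-2\rho^6$ and $\|v-v'\|^2\le2+2\rho^6$. In both cases
\[
(1-\rho^6)\|v-v'\|\le\|\hat v-\hat v'\|.
\]
By Theorem \ref{Thm:Ki} there is therefore a nonexpansive map $U:X\to H_i$ with
\[
U(0)=0,\qquad U(\rho^{-3}\hat v)=(1-\rho^6)\rho^{-3}v\quad\text{for all }v\in\textstyle\bigcup_nE_n .
\]
Let $\xi\in X$ be a unit vector, so that $\|U\xi\|\le1$. Squaring and expanding the inequality $\|U\xi-(1-\rho^6)\rho^{-3}v\|\le\|\xi-\rho^{-3}\hat v\|$, we obtain
\[
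\ip{\hat v}\xi-(1-\rho^6)\ip v{U\xi}\le\tfrac32\rho^3.
\]
The same holds for $-v$, and so
\begin{equation}\label{almost}
|\ip{\hat v}\xi-\ip v{U\xi}|\le\tfrac32\rho^3+\rho^6\le2\rho^3 .
\end{equation}

\emph{Step 3: properties} (a) \emph{and} (b). Put $N=U\circ\Phi$ and $T=I-N$. Then $\|Nx\|\le1$. With $t=\|x'-x\|$, we also have $\|Nx'-Nx\|^2\le2-2e^{-t^2/2}=t^2-\varphi(t)$. Consequently
\begin{equation}\label{Tmon}
\begin{split}
\ip{Tx'-Tx}{x'-x}&=\tfrac12\big(\|Tx'-Tx\|^2+t^2-\|Nx'-Nx\|^2\big)\\
&\ge\tfrac12\|Tx'-Tx\|^2+\tfrac12\varphi(t).
\end{split}
\end{equation}
Thus $T$ is injective. It is onto as well: for each $a$, the map $x\mapsto a+Nx$ is a nonexpansive self-map of the closed unit ball about $a$, and so has a fixed point. The map $F_i=T^{-1}$ satisfies (a) and (b). For later use, note that \eqref{tang}, \eqref{almost} and $v\perp q_n$ give
\begin{equation}\label{flat}
|\ip v{Tx}|\le\psi(\|x-q_n\|)+2\rho^3\qquad(v\in E_n,\ x\in H_i).
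\end{equation}

\emph{Step 4: property} (c). Choose $n$ such that $\|F_i(a_i)-q_{n,i}\|\le\rho^3$ for both values of $i$. The vectors $(k_1,k_2)\in W$ with $k_i\perp q_{l,i}$ for $l\le n$ and $i=1,2$ form a closed infinite-dimensional subspace. Choose $(k_1,k_2)\in D_n$ in this subspace.

Fix $i$ and $h\in H_i$, and put $x=F_i(a_i)$, $x'=F_i(a_i+h)$ and $t=\|x'-x\|$. If $\|k_i\|<\rho$, then
\[
\rho\ip{k_i}h\le\rho^2\|h\|\le\tfrac12\|h\|^2+\tfrac12\rho^4 .
\]
Otherwise $v=k_i/\|k_i\|$ belongs to $E_{n,i}$. Since $h=Tx'-Tx$ and $\psi$ is $2$-Lipschitz, \eqref{flat} gives $|\ip vh|\le\psi(t)+8\rho^3$. By \eqref{young},
\[
\rho\ip{k_i}h\le\tfrac12\varphi(t)+40\rho^4 .
\]
In either case (c) follows from \eqref{Tmon}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:sharp}]
\emph{Step 1: combining the scales.} For $j\ge1$ choose an integer $n_j\ge4^{j^2}$ with $\theta(1/n_j)\le8^{-j}$, and put
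\[
\rho_j=2^{-j}n_j^{-1/2},\qquad \tau_j=2^{-j-1}\rho_j,\qquad\epsilon_j=20\cdot2^{-j}\rho_j^4 .
\]
Let $F_i^j$ be given by Lemma \ref{Lem:scale} for $\rho=\rho_j$. From now on let
\[
F_i=\sum_{j\ge1}2^{-j}\big(F_i^j-F_i^j(0)\big).
\]
Then $F_i(0)=0$ and $\|F_i(a)-a\|\le2$. Since $\varphi$ is convex and increasing, $F_i$ still satisfies (b). From (b) and $\varphi(t)\ge t\psi(t)/2$ we get
\begin{equation}\label{holder}
\psi(\|F_i(a')-F_i(a)\|)\le4\|a'-a\|.
\end{equation}
So $F_i$ is continuous and strongly monotone, and hence bijective.

Each summand of $F_i$ is monotone, so (c) has the following consequence. For every $(a_1,a_2)\in H$ and every $j$, each closed infinite-dimensional subspace of $H$ contains a unit vector $(k_1,k_2)$ with
\begin{equation}\label{kick}
\tfrac12\ip{F_i(a_i+h)-F_i(a_i)}h\ge\tau_j\ip{k_i}h-\epsilon_j\qquad(h\in H_i,\ i=1,2).
\end{equation}

\emph{Step 2: the bifunctions.} Let $C$ and $Q$ be the closed balls of radius $4$ about the origin. We construct $f$ from $F=F_1$, and $g$ is constructed from $F_2$ in the same way. The construction is a variant of the representations of monotone operators by Fitzpatrick \cite{Fi} and Krauss \cite{Kr}. For $x,p\in C$ and $a\in H_1$, set
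\begin{align*}
\Gamma(x,a)&=\sup_{a'\in H_1}\big\langle x-\tfrac12F(a)-\tfrac12F(a'),\,a'-a\big\rangle,\\
f(x,p)&=\sup_{a\in H_1}\big(\ip a{p-x}-\Gamma(x,a)\big).
\end{align*}
The expression in the first supremum vanishes for $a'=a$. By (b), it is at most $\|x-F(a)\|\|a'-a\|-\frac14\|a'-a\|^2$. Hence
\[
0\le\Gamma(x,a)\le\|x-F(a)\|^2,
\]
and only those $a'$ with $\|a'-a\|\le4\|x-F(a)\|$ matter. Taking $a'=0$, we see that the expression in the second supremum is at most $4\|a\|-\frac14\|a\|^2$. For $a=0$ it is at least $-16$. So only those $a$ with $\|a\|\le20$ matter. Both suprema may thus be taken over fixed bounded sets, and $f$ is finite and Lipschitz on $C\times C$. It is convex in $p$, so (A2) and (A3) hold.

The definition of $\Gamma$ gives $\Gamma(x,a)+\Gamma(p,a')\ge\ip{x-p}{a'-a}$ for all $a,a'$. Therefore $f(x,p)+f(p,x)\le0$. Moreover,
\begin{equation}\label{lower}
f_a(x,p)\ge-\Gamma(x,a)\qquad(x,p\in C,\ a\in H_1).
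\end{equation}
Since $\Gamma(x,F^{-1}x)=0$, this shows that $f(x,x)\ge0$, which completes (A1). It also shows that $F^{-1}x\in M_f(x)$ for all $x\in C$.

\emph{Step 3: well-posedness.} Let $\|a\|\le1$ and $\bar x=F(a)$. Then $\|\bar x\|\le3$ and $a\in M_f(\bar x)$. Suppose that $x\in C$ and $f_a(x,\cdot)\ge-\epsilon$ on $C$, and put $p=(x+\bar x)/2$. Then $p-\bar x=x-p$, and (b) gives
\[
\tfrac12\varphi(\|x-\bar x\|/2)\le\ip{F^{-1}p-a}{x-p}\le f_a(p,x)\le\epsilon .
\]
The same argument applies to $g$. It follows that $S_f=\{0\}$ and $S_g=\{0\}$. It also follows that $\mathrm{SEP}(d)$ is well-posed, with solution $\bar z=(F_1(a),F_2(b))$, whenever $d\in\mathcal D$ and $\|a\|,\|b\|\le1$.

\emph{Step 4: the lower bounds.} Fix such a datum $d$. The graph of $B$ is a closed infinite-dimensional subspace of $H$. For each $j$ choose in it a unit vector $k$ satisfying \eqref{kick} at $(a_1,a_2)=(a,b)$, and put $z^j=(x^j,y^j)=\bar z+\tau_jk$. Then $z^j\in C\times Q$ and $y^j=Bx^j+c$. By \eqref{kick},
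\[
\Gamma(x^j,a)=\sup_{h\in H_1}\Big(\tau_j\ip{k_1}h-\tfrac12\ip{F_1(a+h)-F_1(a)}h\Big)\le\epsilon_j,
\]
and likewise for $y^j$. Thus \eqref{lower} gives $z^j\in S_d(\epsilon_j)$. Note that
\[
\|z^j-\bar z\|=\tau_j=\tfrac12\,4^{-j}n_j^{-1/2},\qquad\epsilon_j=20\cdot32^{-j}n_j^{-2}.
\]

For $j\ge2$, uniqueness of the solution and Lemma \ref{Lem:basic}(ii) give $0<R_d(z^j)\le2\sqrt{\epsilon_j}\le1/n_j$. Take $z=z^j$ and $\epsilon=\epsilon_j$ in \eqref{sharp1}. Both denominators are at most $8^{-j}n_j^{-1/2}$, and both numerators are at least $\tau_j$. The quotients are therefore at least $2^{j-1}$, which proves \eqref{sharp1}.

Finally, start the iteration \eqref{iter} at $x_0=x^j$. Since $k$ lies in the graph of $B$,
\[
\tau_j(1+\|B\|^2)^{-1/2}\le\|x^j-\bar x\|\le1 .
\]
Lemma \ref{Lem:basic}(iii), applied with $z=z^j$, gives
\[
\|x_{n_j}-x^j\|^2\le2(1+\gamma)n_j\epsilon_j=160(1+\gamma)2^{-j}\tau_j^2 .
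\]
Hence $\|x_{n_j}-\bar x\|\ge\frac12\tau_j(1+\|B\|^2)^{-1/2}$ for large $j$. Since $\theta(1/n_j)\le8^{-j}$, this proves \eqref{sharp2}.
\end{proof}

The construction also shows that a monotone map need not become more regular on any infinite-dimensional affine subspace. We write $P_V$ for the orthogonal projection onto $V$.

\begin{corollary}\label{Cor:her}
There is a monotone bijection $F:\ell_2\to\ell_2$, locally H\"older continuous of order $1/3$, such that for every $a\in\ell_2$, every closed infinite-dimensional subspace $V$ and every $\beta>1/3$,
\[
\limsup_{h\in V,\ h\to0}\frac{\|P_V(F(a+h)-F(a))\|}{\|h\|^\beta}=\infty .
\]
\end{corollary}

\begin{proof}
Take $F=F_1$ from the preceding proof. Its H\"older continuity follows from \eqref{holder}. Apply \eqref{kick} to the subspace $V\times\{0\}$, with $h=h_j=80\rho_j^3k_1$. Since $\epsilon_j/\|h_j\|=\tau_j/2$, we obtain
\begin{equation}\label{jump}
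\ip{F(a+h_j)-F(a)}{k_1}\ge\tau_j=2^{-j-1}\rho_j .
\end{equation}
As $\rho_j\le2^{-j^2}$, we have $\tau_j/\|h_j\|^\beta\to\infty$.
\end{proof}

\begin{remark}\label{Rem:needed}
In Theorem \ref{Thm:main}(i), neither the change of the operator nor overdetermination can be omitted. Take $f,g$ from Theorem \ref{Thm:sharp} and $A=0$. For $\|a\|<1$ put $\bar x=F_1(a)$ and $p_j=F_1(a+h_j)$, with $h_j$ as in \eqref{jump} for $V=H_1$. Then $p_j\to\bar x$, and $p_j=J_{f_a}(p_j+h_j)$ for large $j$. Hence
\[
\|p_j-J_{f_a}p_j\|\le80\rho_j^3,\qquad \|p_j-\bar x\|\ge2^{-j-1}\rho_j .
\]
If we insist on $B=0$, the points $(p_j,\bar y)$ violate (i) for every $K$.

Now replace $g$ by the zero bifunction on $Q$. The SEP is then solvable but not overdetermined. For every $d\in\mathcal D$ of sufficiently small norm, the point $B\bar x+c$ is interior to $Q$, which forces $b=0$. Thus $R_d(p_j,Bp_j+c)=\|p_j-J_{f_a}p_j\|$ for large $j$, and (i) fails again.
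\end{remark}

\section{Conclusion}\label{Sec:5}

For monotone split equilibrium problems on bounded sets, under (A1)--(A3), well-posedness is generic among the solvable data in any dimension. Near an overdetermined problem, a small change of the linear data gives the exponent $1/2$ in the error bound, the exponent $1/4$ for the approximate solution sets, and the rate $n^{-1/2}$ for the resolvent iteration. In the separable infinite-dimensional case, the distortion of Hilbert space shows that no choice of the coupling operator guarantees more.

The bifunctions in Theorem \ref{Thm:sharp} depend on the factor $\theta$, and we leave the following question open. Is there a single pair $f,g$ such that $\liminf_{\epsilon\to0}\epsilon^{-1/4}\diam S_d(\epsilon)>0$ for all $d\in\mathcal D$ with small tilts, when both spaces are infinite-dimensional?

\begin{thebibliography}{99}

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

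\bibitem{BL} Y. Benyamini and J. Lindenstrauss, \emph{Geometric Nonlinear Functional Analysis, Vol. 1}, Amer. Math. Soc., 2000.

\bibitem{BKP} M. Bianchi, G. Kassay and R. Pini, Well-posed equilibrium problems, \emph{Nonlinear Anal.} 72 (2010), 460--468.

\bibitem{BO} E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, \emph{Math. Student} 63 (1994), 123--145.

\bibitem{BLT} J. M. Borwein, G. Li and M. K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, \emph{SIAM J. Optim.} 27 (2017), 1--33.

\bibitem{BP} J. M. Borwein and D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, \emph{Trans. Amer. Math. Soc.} 303 (1987), 517--527.

\bibitem{BCGR} C. Byrne, Y. Censor, A. Gibali and S. Reich, The split common null point problem, \emph{J. Nonlinear Convex Anal.} 13 (2012), 759--775.

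\bibitem{CGR} Y. Censor, A. Gibali and S. Reich, Algorithms for the split variational inequality problem, \emph{Numer. Algorithms} 59 (2012), 301--323.

\bibitem{CH} P. L. Combettes and S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, \emph{J. Nonlinear Convex Anal.} 6 (2005), 117--136.

\bibitem{DGR} S. Dey, A. Gibali and S. Reich, Levitin--Polyak well-posedness for split equilibrium problems, arXiv:2208.07126.

\bibitem{DVX} S. Dey, V. Vetrivel and H.-K. Xu, Well-posedness for the split equilibrium problem, arXiv:2305.02696.

\bibitem{Ed} M. Edelstein, Farthest points of sets in uniformly convex Banach spaces, \emph{Israel J. Math.} 4 (1966), 171--176.

\bibitem{Fa} M. Fabian, Lipschitz smooth points of convex functions and isomorphic characterizations of Hilbert spaces, \emph{Proc. London Math. Soc.} 51 (1985), 113--126.

\bibitem{Fi} S. Fitzpatrick, Representing monotone operators by convex functions, \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20 (1988), 59--65.

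\bibitem{FV} M. Furi and A. Vignoli, About well-posed optimization problems for functionals in metric spaces, \emph{J. Optim. Theory Appl.} 5 (1970), 225--229.

\bibitem{Hu} H. S. Hundal, An alternating projection that does not converge in norm, \emph{Nonlinear Anal.} 57 (2004), 35--61.

\bibitem{HXY} V. T. Huong, H.-K. Xu and N. D. Yen, Stability analysis of split equality and split feasibility problems, arXiv:2410.16856.

\bibitem{Kr} E. Krauss, Maximal monotone operators and saddle functions I, \emph{Z. Anal. Anwendungen} 5 (1986), 333--346.

\bibitem{Mi} F. Mignot, Contr\^ole dans les in\'equations variationelles elliptiques, \emph{J. Funct. Anal.} 22 (1976), 130--185.

\bibitem{OS} E. Odell and Th. Schlumprecht, The distortion problem, \emph{Acta Math.} 173 (1994), 259--281.

\bibitem{Ph} R. R. Phelps, \emph{Convex Functions, Monotone Operators and Differentiability}, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.

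\bibitem{Sc} I. J. Schoenberg, Metric spaces and positive definite functions, \emph{Trans. Amer. Math. Soc.} 44 (1938), 522--536.

\bibitem{St} C. Stegall, Optimization of functions on certain subsets of Banach spaces, \emph{Math. Ann.} 236 (1978), 171--176.

\bibitem{Ty} A. N. Tykhonov, On the stability of the functional optimization problem, \emph{USSR Comput. Math. Math. Phys.} 6 (1966), no. 4, 28--33.

\end{thebibliography}

\end{document}
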